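\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HU}{\mathcal{HU}}
\newcommand{\MP}{\mathcal{M}_P}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\lev}{\operatorname{lev}}

\title{On positive queries and least Herbrand models\\
       modulo associativity and commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite alphabet of free and associative-commutative (AC) function symbols,
the positive first-order theory of the ground terms modulo AC is shown to be
decidable. There is no restriction on quantifier alternation. Hence it is
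decidable whether a negation-free query is true in the least Herbrand model of a
finite nonrecursive definite program modulo AC.
\end{abstract}

\section{Introduction}

A query $Q$ may be true in the least Herbrand model $\MP$ of a definite program
$P$ without being a logical consequence of $P$. Drabent \cite{Drabent} showed that
\begin{equation}\label{eq}
  \MP\models Q \quad\text{iff}\quad P\models Q
\end{equation}
holds if the alphabet has a non-constant function symbol absent from $P$, or
enough unused constants. He also showed that this is essentially the best
condition that looks only at the symbols of $P$. Under it, a universally
quantified variable may be treated as a new constant. The condition typically
fails when the alphabet consists of just the constructors of the data. One then
has to ask how truth in $\MP$ can be determined at all.

For a nonrecursive program this is a question about the Herbrand universe.
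Unfolding turns $\MP\models Q$ into a \emph{positive} sentence, one built from
equations by $\wedge,\vee,\forall,\exists$. If all symbols are free then the whole
first-order theory of the Herbrand universe is decidable \cite{Malcev}. This
changes when some symbols are associative and commutative, as in programs that
work on multisets. The existential theory is still decidable \cite{Comon}, but the
full theory is in general not \cite{Treinen}, and neither is its
$\exists^*\forall^*$ fragment \cite{Marcinkowski}. Problem~25 of the RTA list
\cite{RTA} records as open even a special case of the positive
$\forall^*\exists^*$ fragment, the AC complement problem. Restricted forms of it
are solved in \cite{Fernandez,LugiezMoysset}.

This paper proves that the entire positive theory of ground terms modulo AC is
decidable, for every finite alphabet of free and AC symbols
(Theorem~\ref{th:main}). Nested quantifiers bring a difficulty of their own: they
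can force a witness to contain a set of unbounded size.

\begin{example}
Take a constant $a$, a free unary symbol $f$ and an AC symbol $\circ$. Write $a^n$
for the product of $n$ copies of $a$. The sentence
\[
\forall X\exists Z\forall Y\exists U\exists V\,
\bigl(X\circ a=f(U)\circ V\ \vee\ Y\circ a=f(U)\circ V\ \vee\
      Y=X\circ V\ \vee\ Z=f(Y)\circ V\bigr)
\]
is true in the ground terms. The first two disjuncts dispose of those $X,Y$ that
are not powers of $a$. For $X=a^n$, the term $Z$ must have all of
$f(a),\ldots,f(a^n)$ as factors. The sentence becomes false if a constant is added
to the alphabet.
\end{example}

We do not eliminate quantifiers. Instead we show that a positive sentence has the
same truth value in the term algebras of all models of Peano arithmetic (PA). So
PA proves or refutes it, and a search for proofs decides it. To compare two models
we build a homomorphism between their term algebras, step by step, so that any
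term can be added to its domain and any term to its range. The link between
positive sentences and such constructions goes back to Lyndon \cite{Lyndon}.

\paragraph{Related problem.}
One may also ask whether a positive sentence holds in \emph{all} algebras
satisfying the AC axioms. This corresponds to the right-hand side of (\ref{eq}).
It reduces to unification and is known to be decidable \cite{BaaderSchulz}. Our
problem corresponds to the left-hand side, which can be much harder. For instance,
with associativity alone the positive theory of the ground terms over a finite
alphabet is in general undecidable \cite{Durnev}.

\paragraph{Preliminaries.}
The alphabet is finite and contains a constant $a$. Some binary symbols are AC,
and all the other symbols are free. In view of \cite{Malcev} we assume that there
is an AC symbol $\circ$. Terms are identified modulo AC, and $\HU$ is the algebra
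of ground terms. Programs are finite, and their Herbrand models have the universe
$\HU$ \cite{JLM}.

A \emph{linear formula} is a formula of Presburger arithmetic. This theory is
complete, and each linear formula is equivalent to a Boolean combination of
inequalities and congruences. We use $\aleph_1$-saturated models. In such a model,
countably many first-order conditions on countably many unknowns have a solution
whenever each finite subset of them has one.

Section~\ref{sec:def} defines the partial homomorphisms that we use, called
states. Section~\ref{sec:heirs} proves a covering property of numbers.
Section~\ref{sec:samples} constructs a prospective preimage of a given term.
Section~\ref{sec:ext} contains the central lemma, on extending a state. The
decidability results are derived in Section~\ref{sec:main}.

\section{Definitions}\label{sec:def}

This section introduces bags, samples and states. Until Section~\ref{sec:main},
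``term'' means ``ground term''.

\paragraph{Bags.}
A \emph{bag} is a finite multiset of terms. We write $X(w)$ for the multiplicity
of $w$ in $X$, and $[w]$ for a singleton. Sum and inclusion respect
multiplicities. If $f$ is free, the \emph{argument bags} of $f(w_1,\ldots,w_r)$
are $[w_1],\ldots,[w_r]$. A term with an AC main symbol has one argument bag,
formed by its arguments after flattening. Subterms are understood in this
flattened sense.

Conversely, put $f\langle[w_1],\ldots,[w_r]\rangle=f(w_1,\ldots,w_r)$ for a free
$f$. For an AC symbol $f$, let $f\langle Y\rangle$ be the $f$-product of the
nonempty bag $Y$. In all the remaining cases put $f\langle\bar Y\rangle=a$.

The \emph{size} of a bag is $|X|=\sum_w X(w)\,|w|$. The size $|w|$ of a term is $1$
plus the sizes of its argument bags. The \emph{height} of a bag is the greatest
height of its elements, or $-1$ if it is empty. Constants have height $0$, and any
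other term is higher by $1$ than its highest argument bag. The \emph{weight} of a
term is the maximum of its height and of all multiplicities in the argument bags
of its subterms. It does not exceed the size. Let $B(\rho)$ be the bag that
contains once each term of weight at most $\rho$, and let
$E(\rho)=(\rho+|B(\rho)|+2)^2$.

\paragraph{Two models.}
We identify terms, bags and finite functions with their codes, chosen so that the
operations above are primitive recursive. Their elementary properties are provable
in PA. Fix $\aleph_1$-saturated models $M,N$ of PA. The terms and bags of $M$ are
called \emph{source} terms and bags, and those of $N$ \emph{target} ones. From now
on ``finite'' has its real meaning. Thus a finite number is a standard one, and a
bag may have infinitely many elements. A term is \emph{rigid} if it has finitely
many distinct subterms.

A set $K\subseteq M$ is \emph{closed} if it is countable, contains $0$, and is
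closed under the primitive recursive functions. For example, $\Nat$ is closed.
Whatever is obtained from elements of $K$ by bounded search lies in $K$. In
particular, \emph{a nonempty set coded in $K$ has an element in $K$}. A number
\emph{exceeds} $K$ if it is greater than all elements of $K$. Otherwise it is
\emph{bounded by} $K$.

\paragraph{Samples.}
A \emph{scheme} is a finitely branching rooted tree, whose nodes are called
\emph{shapes}. Each shape other than the root is either \emph{single} or
\emph{repeated}. Let $L$ be $\omega$ or a number from $M$. A \emph{position} of
width $L$ is a pair $(\sigma,\eta)$. Here $\sigma$ is a shape, and the
\emph{index} $\eta$ is a sequence of numbers below $L$, one for each repeated
shape on the path to $\sigma$. The parent of $(\sigma,\eta)$ is obtained by
passing to the parent shape and, if $\sigma$ is repeated, deleting the last number
of $\eta$. So a position has finitely many single children, and finitely many
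\emph{families} of $L$ repeated children.

Two tuples of positions are \emph{similar} if they have the same shapes, and their
indices have the same lexicographic order and the same lengths of pairwise longest
common prefixes. We use the following Ramsey theorem. It is
\cite[Theorem~4.3]{KKS}, extended by compactness to countably many elements at
each index.

\begin{proposition}\label{ramsey}
Let $(d_p)$ be elements of an $\aleph_1$-saturated model in a countable language,
indexed by the positions of width $\omega$. Let $\Omega$ be a countable set of
parameters. There is a family $(d'_p)$ in which similar tuples have the same type
over $\Omega$, and such that each formula over $\Omega$ true throughout a
similarity class in $(d_p)$ is true throughout that class in $(d'_p)$.
\end{proposition}

A \emph{sample} consists of a scheme, a nonstandard width $L\in M$, and for each
position $p$ a source term $u_p$, its \emph{label}, and a number $n_p\ge1$ from
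$M$. For each shape, the two functions $p\mapsto u_p$ and $p\mapsto n_p$ are coded
in $M$. A \emph{forest over} a closed set $K$ is a finite sequence of samples,
with all these codes in $K$, satisfying the following conditions.
\begin{itemize}
\item[(F1)] The main symbol and the height of $u_p$ depend only on the shape of
$p$. The children of $p$ are assigned, according to their shapes, to the argument
bags of $u_p$. Each of these bags is $\sum n_q[u_q]$, over the children $q$
assigned to it, and these children have distinct labels.
\item[(F2)] Within one sample, whether $u_p=u_q$ depends only on the similarity
class of $(p,q)$. If $u_p$ is also a label in an earlier sample, then all positions
of the shape of $p$ have this label. Distinct repeated positions of the forest have
distinct labels.
\item[(F3)] Consider a parameter-free linear inequality between numbers of one
sample and numbers of earlier samples. Its truth does not change when the positions
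in the former sample are replaced by a similar tuple.
\end{itemize}

\paragraph{States.}
A \emph{state} consists of closed sets $\Nat=K_0\subseteq\cdots\subseteq K_J=K$,
nonstandard numbers $R_0\le\cdots\le R_J$ from $N$, a forest over $K$, and a map
$h$ from the terms and bags in $K$ to target terms and bags. It has to satisfy
(H1)--(H3) below.

The \emph{round} of a source term or bag is the least $j$ such that its size is
bounded by $K_j$, or $J+1$ if there is no such $j$. Its \emph{level}, written
$\lev$, is the pair (round, height). Levels are ordered lexicographically. So a
term has a greater level than its argument bags, and a bag has at least the level
of its elements.

Let $\ell$ be the level of a term of round $j\le J$. A number from $N$ is
\emph{$\ell$-small} if it is at most $E^k(|h(Z)|+R_j)$ for some finite $k$ and some
bag $Z\in K$ with $\lev(Z)<\ell$. Here $E^k$ is the $k$-th iterate of $E$. The
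$\ell$-small numbers are closed under sum, product and $E$, and they remain small
when $\ell$ increases. An \emph{outsider} is a source term that is neither in $K$
nor a label in the forest. The conditions concern terms, bags and numbers from $K$.
\begin{itemize}
\item[(H1)] $h(X+Y)=h(X)+h(Y)$ and $h([w])=[h(w)]$. If $w$ has the main symbol $f$
and the argument bags $\bar Y$, then $h(w)=f\langle h(\bar Y)\rangle$.
\item[(H2)] $h(m[w])=\iota_w(m)[h(w)]$ for some number $\iota_w(m)$. If $m[w]$ has
round $j$, then $\iota_w(m)\le R_j$.
\item[(H3)] If some outsider $w$ is an element of $X$, then
$k\,B(\rho)\subseteq h(X)$ for every finite $k$ and every $\lev(w)$-small $\rho$.
\end{itemize}

Informally, (H3) inflates most infinite bags, so that their images contain all
terms up to a large weight. The argument bags of labels are exempt, because they
must be mapped to prescribed target bags. Conditions (F1)--(F3) keep these
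exceptions manageable.

\begin{lemma}\label{basic}
In any state:
\begin{itemize}
\item[(a)] $h$ is a homomorphism on the terms in $K$;
\item[(b)] each map $\iota_w\colon K\to N$ preserves linear formulae;
\item[(c)] $h$ is injective on the rigid terms in $K$. It maps such a term to a
rigid term with the same main symbol, whose argument bags are the images of the
original ones.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For free symbols this is (H1). For an AC symbol $f$, let $A(w)$ be the argument
bag of $w$ if its main symbol is $f$, and $[w]$ otherwise. Then $h(A(w))$ is
nonempty, $h(w)=f\langle h(A(w))\rangle$, and $A(f(v,w))=A(v)+A(w)$.

(b) The map is additive and sends $1$ to $1$. As $K$ is closed under subtraction
and division with remainder, the map preserves order and residues.

(c) Use induction on height. An argument bag is a finite sum $\sum m_i[w_i]$ with
$m_i,w_i\in K$. Its image is $\sum\iota_{w_i}(m_i)[h(w_i)]$. The $h(w_i)$ are
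distinct and have the main symbols of the $w_i$, so no flattening takes place. The
maps $\iota_{w_i}$ are injective by (b).
\end{proof}

\section{On numbers and finite covers}\label{sec:heirs}

This section shows that new numbers can be chosen so that they interact with a
forest only in ways already present in $K$. Fix a forest over $K$.

A \emph{colour} is a set of positions of one shape, coded in $K$. A \emph{mixed
formula} $\theta(\bar x,\bar p)$ has number variables $\bar x$, and variables
$\bar p$ for positions of specified shapes. It is a Boolean combination of linear
formulae in $\bar x$ and the $n_{p_i}$ with parameters from $K$, statements that a
position has a given colour, and statements that a tuple from one sample lies in a
given similarity class. A mixed formula can say that $q$ is a child of $p$. By (F2)
it can also say that $u_p=u_q$.

The next proof combines Cooper's test points \cite{Cooper}, used as in the collapse
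theorems for database queries \cite{BenediktLibkin}, with the bounded substructure
property of trees \cite{Sankaran}.

\begin{lemma}\label{cover}
Let $\theta$ be a mixed formula such that
$\forall\bar x\,\exists\bar p\ \theta(\bar x,\bar p)$ holds in $M$. Then there are
finitely many tuples $\bar p$, all in $K$, such that every $\bar x$ satisfies
$\theta$ with one of them.
\end{lemma}

\begin{proof}
For each sample take the tree of its indices, up to the greatest length needed in
$\theta$. Let $\mathcal T$ be the disjoint union of these trees. We regard position
variables as ranging over indices of the appropriate tree and length.

First we remove the number quantifiers, in a way that is correct when the indices
are restricted to any coded subset $\mathcal T'$ of $\mathcal T$. Consider
$\exists x\,\psi$, where $\psi$ has only index quantifiers. After scaling $x$, the
atoms containing it have the forms $x\le\tau$, $x\ge\tau$ and
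$x\equiv\tau\pmod\delta$, for one finite $\delta$. Include the atom $x\ge0$. Fix
the other number variables. The values of the expressions $\tau$ on $\mathcal T'$
form a coded set. Between consecutive values, and above the last one, the truth of
all instances of the atoms depends only on $x$ modulo $\delta$. So a witness can be
chosen within distance $\delta$ of a value. Hence $\exists x$ can be replaced by a
finite disjunction of index quantifications. We repeat this for all number
quantifiers.

Next we remove the arithmetic, introducing new unary predicates coded in $M$.
Congruences are expressed by predicates for the residues of the $n_p$. Consider an
inequality $\lambda(\bar p)\ge r$, where $\lambda$ is a linear form in the
$n_{p_i}$ and $r$ is an integer of $M$. We use induction on the last sample
involved. If the inequality is never true, replace it by falsity. Otherwise choose
$\bar q$ that satisfies it with the least $\lambda(\bar q)$. The inequality is
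equivalent to $\lambda(\bar p)\ge\lambda(\bar q)$. Distinguish cases by the
similarity class of the part of $(\bar p,\bar q)$ that lies in the last sample.
This needs no quantifiers, since a relation to a fixed $q_i$ is a unary predicate.
In each case (F3) lets us replace that part by a fixed representative. What remains
is an inequality, with a new constant, about earlier samples.

We have obtained a first-order sentence $\chi$ about ordered trees of bounded depth
with unary predicates. A coded substructure $\mathcal T'$ satisfies $\chi$ iff
every $\bar x$ satisfies $\theta$ with indices from $\mathcal T'$. Let $k$ be the
quantifier rank of $\chi$. Each of these trees has a subtree of bounded finite size
with the same theory of rank $k$. To see this, first shrink the immediate subtrees,
by induction on depth. Then, as long as two initial segments of their sequence have
the same theory of rank $k$, delete the part in between. There are finitely many
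such theories, and by the Ehrenfeucht--Fra\"\i ss\'e game the theories of the parts
determine that of the whole. For fixed $k$, depth and predicates this argument is a
proof in PA, so it applies in $M$.

Thus some finite list of tuples suffices. Whether a list of this length suffices is
a linear condition on its numbers and on finitely many truth values. It is
therefore primitive recursive in parameters from $K$, and bounded search finds such
a list in $K$.
\end{proof}

Borrowing a term from model theory \cite{LascarPoizat}, we call a finite tuple
$\bar c$ from $M$ an \emph{heir} if each mixed formula $\theta(\bar c,\bar p)$ that
is true for some $\bar p$ is true for some $\bar p$ in $K$. Subtuples of heirs are
heirs.

\begin{corollary}\label{heir}
For each finite tuple $\bar c$ from $M$ there is an heir that satisfies the same
linear formulae over $K$.
\end{corollary}

\begin{proof}
Call $\theta$ excluded if $\theta(\bar c,\bar p)$ fails for all $\bar p$ in $K$.
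For such $\bar p$, the formula $\theta(\bar x,\bar p)$ is linear over $K$. So it is
enough to satisfy the linear formulae true of $\bar c$, together with
$\neg\exists\bar p\,\theta(\bar x,\bar p)$ for all excluded $\theta$. Suppose this
is impossible. By saturation, every $\bar x$ satisfies
$\neg\varphi\vee\exists\bar p_1\theta_1\vee\cdots\vee\exists\bar p_r\theta_r$, for
some $\varphi$ true of $\bar c$ and some excluded $\theta_i$. By Lemma~\ref{cover}
the positions can be taken from $K$. For $\bar x=\bar c$ this is a contradiction.
\end{proof}

\section{Target terms and their samples}\label{sec:samples}

Fix a state and a target term $t$. This section constructs a sample whose root
label will later be mapped to $t$. We first select subterms of $t$, then copy their
multiplicities to $M$, and finally build the labels.

\paragraph{The template.}
Let $\Omega$ consist of $t$, the $R_j$ and the values of $h$. The \emph{rank} of a
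target term is the least $j$ such that its weight is at most $R_j$, or $J+1$ if
there is none. We define a scheme, and for each position $p$ of width $\omega$ a
target term $t_p$ and a number $k_p$. At the root they are $t$ and $1$. Given
$t_p$, each of its argument bags $Y$ contributes the following children $q$.
\begin{itemize}
\item Single children, with $k_q=Y(t_q)$. Take the element of $Y$ of greatest
height that has the least code. If only finitely many elements have a nonstandard
multiplicity, take them all. Of the remaining elements, take those whose rank is
shared by only finitely many remaining elements.
\item For each rank that occurs among the other elements, a \emph{light} family of
elements of this rank, with $k_q=1$.
\item If infinitely many elements have a nonstandard multiplicity, a \emph{heavy}
family of such elements, with $k_q=Y(t_q)$.
\end{itemize}
The members of a family are to realize one non-algebraic type over
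$\Omega\cup\{t_p\}$. Suitable types exist by compactness. We choose them depending
only on the type of $t_p$ over $\Omega$. The single children are definable from
$t_p$ and $\Omega$. So the type of $t_p$, and with it the list of child shapes,
depends only on the shape of $p$. Choosing the terms one at a time, we give
distinct terms to distinct repeated positions. These terms are outside $\Omega$,
and differ from the terms of their single siblings.

Proposition~\ref{ramsey} preserves all these properties. So we may assume that
similar tuples of pairs $(t_p,k_p)$ have the same type over $\Omega$. The result
is the \emph{template}.

A position $p$ is \emph{deep} if the height of $t_p$ is nonstandard, and
\emph{shallow} otherwise. It is \emph{old} if $t_p=h(w)$ for a rigid $w\in K$; we
then say that it \emph{belongs to} $w$. Otherwise it is \emph{new}. These notions
depend only on the shape. A deep position has a deep child, and a shallow shape has
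finitely many descendants. Repeated positions are new. The children of an old
position are single and old.

\paragraph{The numbers.}
There are numbers $c_p\in M$ with the following properties.
\begin{itemize}
\item[(N1)] If the positions $\bar p$ belong to $w$, then
$\varphi(c_{\bar p},\bar m)$ iff $\varphi(k_{\bar p},\iota_w(\bar m))$, for each
linear $\varphi$ and all $\bar m$ from $K$.
\item[(N2)] If the positions $\bar p$ are new, then $c_{\bar p}$ and $k_{\bar p}$
satisfy the same parameter-free linear formulae. The absolute value of each linear
form in $c_{\bar p}$, with finite integer coefficients, is finite or exceeds $K$.
\end{itemize}
Indeed, the conditions for distinct $w$, and those for the new positions, concern
disjoint sets of unknowns. Those in (N1) are finitely satisfiable by
Lemma~\ref{basic}(b). For (N2), let $\varphi$ be true of $k_{\bar p}$, and let the
forms $\lambda_1,\ldots,\lambda_r$ be nonstandard at $k_{\bar p}$. The formula
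$\exists\bar x\,(\varphi\wedge\bigwedge_i|\lambda_i(\bar x)|>y)$ holds in $N$ for
each finite $y$. So it holds in $\Nat$ for all $y$, and hence in $M$ for a $y$
exceeding $K$. Saturation now gives the $c_p$.

The conditions are the same for similar tuples. By Proposition~\ref{ramsey} we may
therefore assume that similar tuples $c_{\bar p}$ have the same type over $K$.

\paragraph{The labels.}
For a tuple $\bar p$ of positions of any width, $\bar p^{\,*}$ denotes a similar
tuple of the template. In the next proof, very deep terms take over the role of the
distinct aliens of \cite{Drabent}.

\begin{lemma}\label{sample}
There is a sample $S$, with the scheme of the template, such that:
\begin{itemize}
\item[(a)] the forest followed by $S$ satisfies {\rm(F1)--(F3)}, with the main
symbols and the assignment of children to bags as in the template;
\item[(b)] for $p\ne q$, we have $u_p=u_q$ iff $t_{p^*},t_{q^*}$ are equal and
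rigid;
\item[(c)] if $p^*$ belongs to $w$ then $u_p=w$, and if $p^*$ is new then $u_p$ is
an outsider of the given state;
\item[(d)] if $u_p$ has round $j\le J$, then the weight of $t_{p^*}$ is at most
$R_j$;
\item[(e)] each tuple $n_{\bar p}$ is an heir for the given forest, and satisfies
the same linear formulae over $K$ as $c_{\bar p^{\,*}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition (F2) follows from (b) and (c). Condition (F3) follows from (e): if
numbers of the forest separated two similar tuples of $S$, then numbers from $K$
would do so too.

The other requirements are countably many first-order conditions on the width and
on the functions attached to the shapes. For the heir property, note that the
excluded formulae of Corollary~\ref{heir} depend only on the similarity class. By
saturation it is enough to satisfy the requirements for a finite set of shapes,
closed under parents, and for an arbitrarily large finite width $L$.

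Add to this set the children of its shapes, and then all descendants of the shallow
shapes. Let $L$ be greater than the number of single children of each of these
shapes. We get a finite part of the template. Let its numbers $n_p$ be an heir
given by Corollary~\ref{heir} for the $c_p$. Then (e) holds, and so (N1) and (N2)
hold for the $n_p$.

Call a deep position a \emph{leaf} if its children were not included. If there are
leaves, then the alphabet has a non-constant symbol $f$ other than $\circ$, as
otherwise all heights are at most $1$. To label a leaf, start from $a^i$, with a
finite $i\ge2$ used for no other leaf. Apply $f$ and $\circ$ alternately, with $a$
for the other arguments, a number of times exceeding $K$. Finish so that the main
symbol is the required one and no symbol is applied twice in a row. Use the same
steps for all leaves of one shape. The only multiplicity other than $1$ in this
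label is $i$. So no leaf label is a subterm of another. Define the remaining labels
bottom-up as in (F1). The main symbols are those of the template, so no flattening
occurs. Heights depend only on shapes, and a shallow $u_p$ has the height of $t_p$.

(b) If $t_p=t_q$ is rigid, then all their children are single, and corresponding
children have equal terms and equal numbers $k$. By (N1), (N2) and induction,
$u_p=u_q$.

Conversely, let $p\ne q$ and $u_p=u_q$. Suppose $p$ is deep. The label of a leaf at
or below $p$ is a subterm of $u_q$ of nonstandard height. So it contains, or is
contained in, the label of a leaf at or below $q$. The two leaves therefore
coincide. Hence one of $p,q$ is above the other, and their labels differ in height,
a contradiction.

So both are shallow, and we use induction on height. By the inductive assumption,
children in the same bag have distinct labels. Suppose $p$ has a family. By the
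choice of $L$, one of its members has the same label as a repeated child of $q$. By
induction their template terms are equal, which is impossible. So all children of
$p$, and likewise of $q$, are single. Children with equal labels have equal rigid
template terms, by induction. By (N1) or (N2), equality of their numbers $n$ gives
equality of their numbers $k$. Thus $t_p=t_q$, and this term is rigid. This also
completes (F1).

(c) For an old position use (N1) and induction on height. The size of a deep label
exceeds $K$, so this label is an outsider. Let $p$ be new and shallow. Take a
lowest new position $p'$ at or below $p$. Its children are old, hence single. Some
child $q$, belonging to $w$ say, has $k_q\notin\iota_w(K)$, since otherwise $p'$
would be old. By (N1), $n_q\notin K$. As $n_q$ is an heir, it is not a number of
the forest either. But $n_q$ is a multiplicity in the rigid term $u_p$. So $u_p$ is
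not in $K$, and by (F1) it is not a label in the forest.

(d) Let $|u_p|\le m\in K_j$. Then $p$ is shallow, and we use induction on height.
Each element of an argument bag of $t_p$ has the rank of some child, so its weight
is at most $R_j$. It remains to bound its multiplicity. By (N2) there is no heavy
family. So the elements that are not single children have finite multiplicities.
For a new single child $q$, (N2) shows that $k_q=n_q$ is finite. If $q$ belongs to
$w$, then $|w|\le m$, and $k_q\le\iota_w(m)\le R_j$ by (N1) and (H2).
\end{proof}

\begin{example}
Let $t=f(a)\circ f(a^2)\circ\cdots\circ f(a^\nu)$, where $\nu\le R_0$ is
nonstandard. The root has one single child and one light family. The root label of
$S$ is a product of one factor for the single child and of $L$ factors $f(a^{n})$,
whose exponents form an indiscernible sequence for linear formulae. Thus the
interval $1,\ldots,\nu$ is represented by a set of quite a different kind.
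\end{example}

\section{Extending a state}\label{sec:ext}

This section proves the central result (Lemma~\ref{extend}). Fix a state, a target
term $t$, and the sample $S$ of Lemma~\ref{sample}, with the root label $u$. ``The
forest'' means that of the given state, without $S$. By saturation it will be
enough to map finitely many objects, so we begin by preparing such a finite
collection.

A \emph{fragment} consists of a finite set $D_0\ni u$ of source terms and a finite
family $(W_i)_{i\in I}$ of source bags, its \emph{entries}. The family includes
$[w]$ and the argument bags of $w$, for each $w\in D_0$. A bag of the family may
have some of the following roles.
\begin{itemize}
\item It is \emph{fixed} if it is in $K$.
\item It is \emph{narrow}, with the owner $w\in D_0$, if it is a multiple of $[w]$.
\item It is a \emph{forest entry} if it is a specified argument bag of a specified
$w\in D_0\setminus K$ which is a label in the forest.
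\item It is a \emph{sample entry} if the same holds for a label $w$ in $S$.
\end{itemize}
We repeat bags so that each role of a bag is taken by exactly one entry, and no
entry has two roles. For each $w\in D_0\setminus K$ that is a label, choose a
position carrying it. For $u$ choose the root.

A vector $(x_i)_{i\in I}$ of numbers or bags is \emph{admissible} if it satisfies
all equations $x_i=x_j$ and $x_i+x_j=x_l$ that are true of the entries. The
\emph{column} $\bar W(w)=(W_i(w))_{i\in I}$ of any term $w$ is admissible. Put
$\ell_i=\lev(W_i)$. An entry of round $j\le J$ is called \emph{bounded}; choose for
it $m_i\in K_j$ with $|W_i|\le m_i$. Fixed entries and forest entries are bounded.
A vector of numbers from $M$ \emph{fits} $w$ if
\begin{itemize}
\item it is admissible, and $x_i=W_i(w)$ for each fixed entry;
\item for each bounded entry $x_i\le m_i$, and $x_i=0$ if $|w|>m_i$.
\end{itemize}
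So the column of $w$ fits $w$.

The first step moves the forest labels of a fragment into $K$. It preserves the
linear structure of the entries, and leaves the sample entries untouched.

\begin{lemma}\label{move}
For each fragment there are source bags $W'_i$ and an injection $w\mapsto w'$ on
$D_0$ with the following properties.
\begin{itemize}
\item[(a)] If $w\notin K$ is a label in the forest, then $w'\in K$ and $w'$ has the
main symbol of $w$. Otherwise $w'=w$.
\item[(b)] Each column $\bar W'(v)$ fits $v$, and equals $\bar W(v)$ unless $v$ is
a label in the forest. Neither the round nor the height of an entry increases.
\item[(c)] Fixed entries and sample entries are unchanged. The forest entries of
$w$ become the corresponding argument bags of $w'$. A narrow entry owned by $w$
becomes a multiple of $[w']$, and $[w]$ becomes $[w']$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p_1,\ldots,p_r$ be the chosen positions in the forest. We consider only their
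shapes and the shapes of their children. Let $H$ be the set of labels at all
positions of these shapes. It is coded in $K$. By (F1) its elements have finitely
many heights, all in $K$. Only the columns at $H$ will change.

Let $V$ consist of $D_0\cap H$, the labels of the single children of the $p_i$, and
the elements of $H$ that occur in sample entries. By Lemma~\ref{sample}(c) the last
ones are in $K$ and label single children in $S$. So $V$ is finite.

Call a vector \emph{plain at} $v\in H$ if it fits $v$ and vanishes at the narrow
entries, at the sample entries, and at the entries of height less than that of $v$.
For $v\in H\setminus V$ the column of $v$ is plain. It vanishes at the forest
entries, unless $v$ labels a repeated child $q$ of some $p_i$. In that case, by
(F2), it has $n_q$ at one forest entry and $0$ at the others. Call any position $q$
of such a shape \emph{$i$-bad} if no plain vector at $u_q$ has these values at the
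forest entries. This defines a colour. The $i$-bad children of $p_i$ have labels in
$V$, so there are finitely many of them. Moreover,
\begin{quote}
$(*)$\quad each $v\in H\setminus(V\cap K)$ has a plain vector that vanishes at the
forest entries.
\end{quote}
Indeed, the set of exceptions is coded in $K$. Each of its elements is in
$V\setminus K$ or labels a repeated child of some $p_i$. Such a label is not in
$K$, because it determines its position and hence $u_{p_i}$. So the set has no
element in $K$, and is empty.

Let $\Pi$ be a finite set of positions with labels in $V$. We put into it the
$p_i$, their children with labels in $V$, at least one position for each label in
$V$, and all repeated positions with labels in $V$. Some more are added below. We
describe $\Pi$ by a mixed formula. It records:
\begin{itemize}
\item the similarity classes, the equalities between labels, and the labels that
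are in $K$;
\item which labels occur at repeated positions, and how their sizes compare with
the $m_i$;
\item which positions are $i$-bad, and the number of $i$-bad children of $p_i$.
\end{itemize}

We also need a condition $\pi_w$ for each $w\in V$. It says that there is an
admissible vector that respects the bounds $m_i$, has the same zeros and ones as
$\bar W(w)$, and has given values at the fixed, forest and sample entries. This is
a linear formula over $K$ in these values, and it is true of the values in
$\bar W(w)$.

If $w\in K$, the values at the fixed entries are constants from $K$. We then add
$\pi_w$ to the description. The numbers of $S$ that occur in it are the values of
the number variables.

If $w\notin K$, the values at the sample entries are $0$. Let $\bar q$ be the
children of the $p_i$ that are labelled $w$. Then $\pi_w$ follows from a
conjunction, true at $w$, of congruences and of inequalities
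$\lambda(\bar q)\ge\tau(w)$. Here $\lambda$ is a linear form in $n_{\bar q}$, and
$\tau(v)$ is a linear expression over $K$ in the multiplicities of $v$ in the fixed
entries. The residues of all these numbers are recorded by colours. So is an
inequality in which $\bar q$ is empty. For any other inequality we use markers. For
each $v\in H$, consider the tuples that have the shapes of $\bar q$, are labelled
$v$ throughout, and satisfy $\lambda\ge\tau(v)$. If there are any, mark the first
one that minimizes $\lambda$. Being the $e$-th member of a marked tuple is a
colour. Add to $\Pi$ the marked tuple $\bar o$ of $w$. Record its colours, the
equalities between labels, and the inequality $\lambda(\bar q)\ge\lambda(\bar o)$.
In any copy of $\Pi$ that satisfies the description, the copy of $\bar o$ is the
marked tuple of its own label $w'$. So the copy of $\bar q$ satisfies
$\lambda\ge\tau(w')$.

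By Lemma~\ref{sample}(e), the description is satisfied by a copy $q\mapsto q'$ of
$\Pi$ inside $K$, with the same numbers of $S$. It induces an injection
$w\mapsto w'$ of $V$ into $H\cap K$, which is the identity on $V\cap K$. Extend it
by the identity on $D_0\setminus H$.

For $w\in V$, every child of $p'_i$ labelled $w'$ is the copy of a child of $p_i$
labelled $w$. For single children this holds because all of them were copied. For
repeated children it holds by the description and the last clause of (F2). So
$\pi_w$ provides a column at $w'$, whose values at the forest entries are the
multiplicities of $w'$ in the argument bags of the $u_{p'_i}$. It has the zeros of
$\bar W(w)$, and $w'$ has the height of $w$.

At any other $v\in H$ take the least plain vector with the multiplicities required
by these bags. If $v$ is in none of the bags, it exists by $(*)$. Otherwise $v$
labels a repeated child of exactly one $p'_i$. This child is not $i$-bad, since the
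$i$-bad children of $p'_i$ are exactly the copies of those of $p_i$.

The columns are given by a rule definable in $M$, with finitely many exceptions.
So they define source bags. Properties (a)--(c) hold by construction. For the
rounds, note that a bag whose multiplicities and element sizes are at most $m_i$
has a size bounded by a primitive recursive function of $m_i$.
\end{proof}

\begin{lemma}\label{extend}
For each state, source term $s$ and target term $t$, there is a state whose map
extends $h$, is defined at $s$, and takes the value $t$.
\end{lemma}

\begin{proof}
Append $S$ to the forest. Let $K_{J+1}$ be a closed set containing $K$, $s$ and the
codes of $S$. We seek a number $R_{J+1}\ge R_J$ and an extension $h'$ of $h$ to
$K_{J+1}$, such that $h'(u)=t$ and (H1)--(H3) hold. Condition (H3) amounts to the
inclusions
\begin{equation}\label{inflate}
 k\,B\bigl(E^k(|h'(Z)|+R_j)\bigr)\subseteq h'(X),
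\end{equation}
for all finite $k$ and all $X,Z\in K_{J+1}$ such that $X$ contains an outsider $w$
of the new state, of round $j$, with $\lev(Z)<\lev(w)$.

These are countably many first-order conditions in $N$. So it is enough to satisfy
finitely many. Take a fragment containing the terms and bags mentioned in them. Let
$O$ be a finite set of outsiders of the new state, with a witness $w$ for each of
the inclusions (\ref{inflate}) concerned. Below, ``outsider'' and ``small'' refer
to the given state.

Apply Lemma~\ref{move}. From now on we write $W_i$ and $D_0$ for the results, and
count the forest entries as fixed. We keep the original $\ell_i$ and $m_i$, and the
original equations defining admissibility. The entries that were the argument bags
of a term are its \emph{argument entries}. We shall define target bags $T_i$, and
terms $g(w)$ for $w\in D_0$. They are the values of $h'$ at the original entries
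and terms.

\medskip\noindent\emph{Step 1: the part mapped by $h$.}
Let $D$ be $D_0$ together with the labels of the single children of the chosen
positions in $S$. Let $C$ be the set of labels of their repeated children. It is
disjoint from $K$. A \emph{filling} of $w$ is a vector that fits $w$ and vanishes
at the narrow and sample entries. For $w\notin D\cup C$, the column of $w$ is a
filling. The terms outside $D\cap K$ that have no filling occur in fixed entries,
and form a set coded in $K$. This set has no element in $K$, so it is empty.

Order $I$ by increasing height of the $W_i$. For $w\notin D\cap K$ let $\bar U(w)$
be the lexicographically least filling of $w$. For $w\in D\cap K$ let
$\bar U(w)=0$. This defines an admissible vector of bags $U_i\in K$, and
\begin{equation}\label{levels}
 \lev(U_i)\le\ell_i .
\end{equation}
For rounds this follows from the bounds $m_i$. Suppose $U_i$ is higher than $W_i$.
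It has an element $w\in K$ of greatest height, and $w\notin D\cup C$. The column of
$w$ is a filling that vanishes at all entries up to and including $i$. So the least
filling vanishes there too, a contradiction.

\medskip\noindent\emph{Step 2: the columns treated individually.}
Take the chosen positions in $S$, and their children with labels in $D$. Fix a
similar copy $q\mapsto q^*$ of this finite set in the template. In each light
family of each chosen position, select a member whose label is not in $D$. Call
this label a \emph{porter}. Let $D^*$ consist of $D\setminus K$, $O$ and the
porters. All elements of $D^*$ are outsiders.

For each $w\in D\cup D^*$ we choose an admissible vector $x^w$ of numbers from $N$.
It has the same zeros and ones as $\bar W(w)$. For $w\in D$, it has $k_{q^*}$ at
each sample entry where $\bar W(w)$ has $n_q$. There are further requirements.

For $w\in D\cap K$ we require $x^w_i=\iota_w(W_i(w))$ at the fixed entries, and
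$x^w_i\le\iota_w(m_i)$ at the bounded ones. The existence of such a vector is a
linear statement, whose counterpart in $M$ is witnessed by $\bar W(w)$. It
transfers to $N$ by (N1), or by Lemma~\ref{basic}(b) if $w$ is in no sample entry.

For $w\in D^*$ we also choose an admissible vector $y^w$ with the same zeros as
$\bar U(w)$. We require that $x^w_i=y^w_i$ at the fixed entries, that all $y^w_i$
are finite, and that $x^w_i$ is finite at the bounded entries. To see that this is
possible, ignore finiteness at first. In $M$ the pair $\bar W(w),\bar U(w)$ meets
the requirements, with the numbers $n_{\bar q}$ at the sample entries. Let $\bar v$
be the components that are to become finite. They are bounded by $K$. Quantifying
the remaining components gives a parameter-free linear formula
$\varphi(\bar v,n_{\bar q})$, which we put in quantifier-free form. By (N2), in
each inequality the part involving $n_{\bar q}$ either is a finite constant, or
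decides the inequality for all $\bar v$ bounded by $K$. In a congruence this part
can be replaced by its residue. So for such $\bar v$ the formula is equivalent to a
parameter-free formula in $\bar v$ alone. The latter has a solution, and hence a
finite one. For this solution $\varphi$ transfers to $N$ by (N2).

Choose $R_{J+1}\ge R_J$ above all the $x^w_i$.

\medskip\noindent\emph{Step 3: the rest of each target bag.}
Let $i$ be a sample entry of the label at a chosen position $p$. Let $Y_i$ be the
corresponding argument bag of $t_{p^*}$. Put
\[
 Y'_i=Y_i-\sum k_{q^*}[t_{q^*}],
\]
the sum being over the children $q$ in this bag with labels in $D$. This is a bag,
since these $t_{q^*}$ are distinct and $k_{q^*}\le Y_i(t_{q^*})$. It does not
contain the term of any single child. If $Y_i$ has no heavy family, the
multiplicities in $Y'_i$ have a finite bound. In that case put $z^i=0$, $A_i=0$ and
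$Y''_i=Y'_i$.

Otherwise take a heavy child of $p$ in this bag with a label outside $D$. Its
column exceeds $K$ at $i$, and vanishes at the narrow entries and at the other
sample entries. The admissible vectors of natural numbers form a finitely generated
monoid (Gordan's lemma). So the column is a combination of the generators with
coefficients from $M$. Some generator $z^i$ with $z^i_i>0$ has a coefficient
exceeding $K$. Hence $z^i$ vanishes at all bounded entries, at the narrow entries
and at the other sample entries. Divide the multiplicities of $Y'_i$ by $z^i_i$,
obtaining $Y'_i=z^i_iA_i+Y''_i$ with the multiplicities of $Y''_i$ below $z^i_i$.

In both cases split $Y''_i$ by the ranks of its elements. Assign each part to the
porter from the light family of that rank in this bag.

\medskip\noindent\emph{Step 4: the images.}
Each $w\in D^*$ gets a target bag $\Lambda_w$, its \emph{load}, and we put
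\begin{equation}\label{T}
\begin{split}
 T_i={}&\Bigl(h(U_i)-\sum_{w\in D^*}y^w_i\Lambda_w\Bigr)
      +\sum_{w\in D^*}x^w_i\Lambda_w\\
     &+\sum_{w\in D\cap K}x^w_i[h(w)]
      +\sum_{e\text{ a sample entry}}z^e_iA_e .
\end{split}
\end{equation}
For $w\in D\cap K$ let $g(w)=h(w)$. The loads are as follows.
\begin{itemize}
\item If $w\in D\setminus K$ is a label in $S$, then $g(w)=t_{q^*}$ for a copied
position $q$ labelled $w$, and $\Lambda_w=[g(w)]$. By Lemma~\ref{sample}(b) the
choice of $q$ does not matter.
\item For any other $w\in D\setminus K$, let $g(w)=f\langle\bar T\rangle$ and
$\Lambda_w=[g(w)]$. Here $f$ is the main symbol of $w$, and $\bar T$ are the $T_i$
at its argument entries.
\item The load of a porter is the part assigned to it in Step~3.
\item For $w\in O$, the load is the smallest bag $k\,B(\rho)$ that includes the
left sides of the conditions (\ref{inflate}) witnessed by $w$. In them $h'(Z)$ is
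the corresponding $T_i$.
\end{itemize}
The multiplicities in each load have a finite bound. By (\ref{levels}) and
Lemma~\ref{move}(b), $T_i$ uses only loads of terms of level at most $\ell_i$. A
load $\Lambda_w$ uses only those $T_i$ with $\ell_i<\lev(w)$. So this is a recursion
on the finitely many levels involved, with loads treated before entries of the same
level. Along it we prove:
\begin{itemize}
\item[(i)] if $w\in D^*$ has round at most $J$, then $|\Lambda_w|$ is
$\lev(w)$-small;
\item[(ii)] the difference in (\ref{T}) is a bag;
\item[(iii)] $|T_i|$ is $\ell$-small for each level $\ell>\ell_i$ of a term of round
at most $J$.
\end{itemize}

For (i), let $w$ have round $j$. If $w$ is a label in $S$, then the elements of its
load have weight at most $R_j$ by Lemma~\ref{sample}(d). For a porter we use here
that its load has the rank of its family. So $\Lambda_w\subseteq k\,B(R_j)$ for a
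finite $k$. For the other $w$, apply (iii) to the entries used in $\Lambda_w$.

For (ii), each $w$ with $y^w_i>0$ is an outsider in the bag $U_i\in K$. Take such a
$w$ of greatest level, if there is any. By (i), the subtracted sum is included in
$k\,B(\rho)$ for a finite $k$ and a $\lev(w)$-small $\rho$. By (H3) it is included
in $h(U_i)$.

For (iii), the entry $i$ is bounded, of round $j$ say. The number $|h(U_i)|$ is
$\ell$-small by (\ref{levels}). For $w\in D^*$ with $x^w_i>0$, the coefficient is
finite and the load is $\ell$-small in size by (i). For $w\in D\cap K$ with
$x^w_i>0$, we have $\lev([w])\le\ell_i$ and $x^w_i\le\iota_w(m_i)\le R_j$. The last
sum in (\ref{T}) vanishes.

\medskip\noindent\emph{Step 5: verification.}
The vectors $h(\bar U)$, $x^w$, $y^w$ and $z^e$ are admissible, so $(T_i)$ is
admissible. Hence equal bags get equal images, and the required instances of
additivity hold.

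At a fixed entry the two sums over $D^*$ cancel and the last sum vanishes. So
\[
 T_i=h(U_i)+\sum_{w\in D\cap K}\iota_w(W_i(w))[h(w)]=h(W_i).
\]
Thus $h'$ agrees with $h$. This also gives the last equation of (H1) for the terms
in $K$, and for those moved into $K$ by Lemma~\ref{move}.

At a narrow entry owned by $w$, all that remains of (\ref{T}) is $x^w_i[g(w)]$. The
coefficient is $1$ for the entry $[w]$. If the original entry has round $j\le J$,
the coefficient is finite or at most $R_j$, as in (iii). In every case it is at
most $R_{J+1}$. This gives (H2) and the equation for singletons.

At a sample entry $U_i=0$. The contributions come from the children with labels in
$D$, from the porters of this bag, and from $z^i$. A child $q$ with a label $w\in K$
has $t_{q^*}=h(w)$, by Lemma~\ref{sample}(c). Therefore
\[
 T_i=\sum k_{q^*}[t_{q^*}]+Y''_i+z^i_iA_i=Y_i .
\]
So the last equation of (H1) holds for the labels in $S$. For the remaining terms
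of $D_0$ it holds by the definition of $g$. Also $g(u)=t$: by definition if
$u\notin K$, and by Lemma~\ref{sample}(c) otherwise.

Finally, let $w\in O$ witness a condition (\ref{inflate}), in which $X$ is the
entry $i$. Lemma~\ref{move} did not change the column of $w$, so $x^w_i\ge1$. By
(ii) we get $\Lambda_w\subseteq T_i$, and the condition holds.
\end{proof}

\section{Deciding positive queries in the least Herbrand model}\label{sec:main}

This section derives the main theorem from Lemma~\ref{extend}, and then returns to
programs. For a sentence $\varphi$ about terms, let $\varphi^\#$ be the arithmetical
sentence obtained by letting the quantifiers range over codes of ground terms, and
by replacing the function symbols with the corresponding primitive recursive
operations.

\begin{theorem}[Deciding the positive theory]\label{th:main}
Let the alphabet consist of finitely many free and AC symbols, including a constant
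and an AC symbol. For each positive sentence $\varphi$, PA proves $\varphi^\#$ or
its negation. Hence it is decidable, given the alphabet and $\varphi$, whether
$\HU\models\varphi$.
\end{theorem}

\begin{proof}
Let $M,N$ be $\aleph_1$-saturated models of PA. We prove the following by induction
on a positive formula $\psi$: in every state, if $\psi(\bar w)$ is true in the
source algebra for terms $\bar w$ from $K$, then $\psi(h(\bar w))$ is true in the
target algebra.

For equations this is Lemma~\ref{basic}(a). Conjunction and disjunction are
immediate. For $\exists X\,\psi$, take a source witness $s$, extend the state to $s$
by Lemma~\ref{extend}, and apply the inductive assumption. For $\forall X\,\psi$,
let $t$ be any target term. By Lemma~\ref{extend}, some extension of the state maps
a source term $u$ to $t$. As $\psi(\bar w,u)$ is true, so is $\psi(h(\bar w),t)$.

A state exists. Take $J=0$, any nonstandard $R_0$, the empty forest, and the
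identity on the standard terms and bags. Condition (H3) holds since no standard bag
contains an outsider. Thus $M\models\varphi^\#$ implies $N\models\varphi^\#$.

Every model has an $\aleph_1$-saturated elementary extension. So $\varphi^\#$ has
the same truth value in all models of PA. By the completeness theorem, PA proves
$\varphi^\#$ or its negation. The algorithm enumerates proofs until it finds one of
the two. Its answer is right because $\Nat$ is a model of PA.
\end{proof}

A \emph{positive query} is a formula built from atoms and equations by
$\wedge,\vee,\forall,\exists$. Its free variables are read universally. Modulo AC,
$P\models Q$ means that $Q$ follows from $P$ and the AC axioms.

\begin{corollary}\label{programs}
Let $P$ be a finite nonrecursive definite program over an alphabet as in
Theorem~\ref{th:main}.
\begin{itemize}
\item[(a)] It is decidable whether $\MP\models Q$, for a positive query $Q$.
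\item[(b)] It is decidable whether equivalence {\rm(\ref{eq})} holds, for a given
conjunction of atoms $Q$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) An atom $p(\bar X)$ is true in $\MP$ iff, for some clause
$p(\bar s)\leftarrow G$ and some values of its variables, $\bar X=\bar s$ and $G$ is
true in $\MP$. As $P$ is nonrecursive, repeated use of this equivalence removes all
predicate symbols from $Q$. The universal closure of the result is a positive
sentence.

(b) Replace the variables of $Q$ by distinct new constants, obtaining $Q'$. By the
theorem on constants, $P\models Q$ iff $P\models Q'$. As $Q'$ is ground, this holds
iff $Q'$ is true in the least Herbrand model over the enlarged alphabet \cite{JLM}.
So (a) decides both sides of (\ref{eq}).
\end{proof}

\begin{example}
The AC complement problem asks whether a term $s$ has a ground instance that is an
instance of none of $s_1,\ldots,s_n$. Let the terms have disjoint variables. The
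answer is negative iff the positive sentence
$\forall\bar X\,\exists\bar Y\,(s=s_1\vee\cdots\vee s=s_n)$ is true, where $\bar X$
are the variables of $s$ and $\bar Y$ are the other ones. So this problem is a
special case of Theorem~\ref{th:main}, with a single alternation.
\end{example}

The assumptions cannot simply be dropped. Theorem~\ref{th:main} fails if negation
is allowed \cite{Marcinkowski}, and it fails for a symbol that is only associative
\cite{Durnev}. Corollary~\ref{programs}(a) fails for recursive programs, already for
ground queries.

\section{Conclusion}

When the alphabet has no spare symbols, truth in the least Herbrand model may
differ from logical consequence. Over a finite alphabet of free and AC symbols it
can nevertheless be decided, for finite nonrecursive programs and for positive
queries with arbitrary quantifiers. The reason is that the positive theory of
ground terms modulo AC is the same in all models of PA. The algorithm is a search
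for proofs. The argument gives no explicit bound on its running time, and the
complexity of the positive theory is left open.

\end{document}
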